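# The Exact Tradeoff Between Bits and Gradient Accuracy in Wide Random ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-precision training saves memory by giving few bits to some of the tensors passed between layers. Lee, Sharma and Aiken choose these tensors by size, and leave open how far that choice is from optimal. We determine the optimum in a model case: one gradient computation, on one input, in a fully connected ReLU network with Gaussian weights and widths tending to infinity. Accuracy is measured by the mean squared error of the first layer's gradient. For arbitrary positive bit rates on the forward and backward tensors, we give an exact variational formula for the best accuracy of any layer-by-layer scheme. At depth $L$, a fixed error below $1/2$ takes $\frac34\log_2L+O(1)$ bits per forward entry and $\frac14\log_2L+O(1)$ bits per backward entry, on average over layers. Both numbers double for ordinary entrywise rounding. Suppose that the widths are equal and that low precision means $\gamma\log_2L$ bits, with $\frac12<\gamma<\frac32$. Then, as $L\to\infty$, the largest usable low-precision ratio is exactly $1/2$, while size-ordered demotion fails at every positive ratio.

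## 1 Introduction

A precision assignment decides which tensors of a gradient computation get few bits. Lee, Sharma and Aiken (2023), LSA below, ask for the most accurate assignment under a bound on the *model aggregate*, the total number of bits in all tensors. They prove that this problem is NP-hard and propose a heuristic. It groups forward tensors with their backward tensors and demotes the largest groups first. Their rationale is a simplified model in which every demoted group loses the same fraction of the signal.

NP-hardness does not say how much memory can be saved. A better order of demotion might save more, and so might better formats, vector quantization, or a backward pass that compensates for forward errors. Bounding all these improvements requires a lower bound that does not depend on what the layers compute.

In this paper, we prove such a bound for wide random ReLU networks and show that it is attained. We view each layer as a processor that knows its own weights and sends one message in each direction. The total length of the messages plays the role of the model aggregate.

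The two directions interact. A forward error makes the ReLU masks of all later layers uncertain, which damages the gradient. A forward message also tells the next layer which backward entries are worth encoding. Our formula accounts for both effects.

This work makes three main contributions:

- We determine the best gradient accuracy when the forward and backward tensors both have limited rates (Theorem 3.2).
- We give the error in closed form up to universal constant factors (Theorem 4.1). To leading order in depth, forward tensors need three times as many bits as backward tensors. The closed form also gives a constant-factor approximation algorithm for choosing an assignment.
- We find the largest usable low-precision ratio in deep networks. We also show that the grouping and the ordering in LSA's heuristic can each be far from optimal (§5).

These results concern one gradient at random initialization, with width tending to infinity before depth. They are not statements about test accuracy after training.

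After related work (§2), we define and solve the problem (§3), derive the cost of an assignment (§4), and compare with size-ordered demotion (§5). We close with limitations (§6). The appendices contain the full proofs.

## 2 Related Work

**Precision assignment** for training was studied by Sakr and Shanbhag (2019) for fixed point and by LSA for floating point. Wang and Mahoney (2026) analyze how many forward and backward mantissa bits SGD needs under stochastic rounding. These works fix the arithmetic and choose bitwidths. We optimize over the arithmetic as well.

**Precision and depth** were related by Blumenfeld et al. (2019), who compute depth scales for wide networks with staircase activations. Tarawneh (2026) studies how the precision needed by trained networks grows with depth. The sensitivity of gradients to changes in ReLU masks is also known (Balduzzi et al., 2017; Allen-Zhu et al., 2019). These analyses concern particular quantizers or perturbations. We determine how much of the loss is unavoidable.

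**Distributed source coding** provides the closest lower bounds we know. Cuff et al. (2009) study cascades of encoders. Yang, Grover and Kar (2016) prove that distortion accumulates when a tree computes a linear function of Gaussian sources, with bounds that match as the distortion vanishes. Our computation is nonlinear, runs in two coupled directions, and is solved at all positive rates.

**Borrowed techniques.** Our optimal scheme estimates before it compresses, as in Wolf and Ziv (1970). It allocates backward bits by importance, as in Martinian et al. (2008). The proofs use the kernels of Cho and Saul (2009) and Gaussian conditioning (Bolthausen, 2014; Yang, 2020). They also use a decomposition in the spirit of pinning and regularity lemmas (Montanari, 2008; Bapst and Coja-Oghlan, 2016).

## 3 Problem

We first describe the network (§3.1), then state the problem (§3.2) and solve it (§3.3).

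### 3.1 Background: Backpropagation in a Wide Random Network

Logarithms and information are in base 2. For $u,v\in\mathbb R^m$, let $\langle u,v\rangle=u^\top v/m$ and $\|v\|^2=\langle v,v\rangle$. "Unit vector" refers to this norm, and $|v|$ is the Euclidean norm. Let
$$\phi(t)=\sqrt2\max\{t,0\},\qquad \chi(t)=\phi'(t)=\sqrt2\,\mathbf 1\{t>0\}.$$

Fix a depth $L$ and positive integers $\alpha_0,\dots,\alpha_L$. The widths are $n_l=\alpha_ln$, with $n\to\infty$. The weights $W_l\in\mathbb R^{n_l\times n_{l-1}}$ and $a\in\mathbb R^{n_L}$ have independent standard Gaussian entries. From a fixed unit input $h_0=x$ and from $g_L=a$, backpropagation computes
$$z_l=\frac{W_lh_{l-1}}{\sqrt{n_{l-1}}},\qquad h_l=\phi(z_l),\qquad D_l=\operatorname{diag}\chi(z_l),\qquad g_{l-1}=\frac{W_l^\top D_lg_l}{\sqrt{n_l}}.\tag{1}$$
For $1\le l\le L$, we call $h_l$ a *forward tensor*, $g_l$ a *backward tensor*, and $D_l$ a *mask*.

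The gradient of the output $a^\top h_L$ with respect to $W_1$ is a fixed multiple of $\delta x^\top$, where $\delta=D_1g_1$ and $\mathbb E\|\delta\|^2\to1$. The *accuracy* of an estimate $\hat\delta$ is $1-\mathbb E\|\hat\delta-\delta\|^2$. Thus the estimate $0$ has limiting accuracy $0$.

**Conventional schemes.** A *$B$-bit format* is an odd nondecreasing map $\mathbb R\to\mathbb R$ with at most $2^B$ values. This includes rounding to the nearest floating-point number after any fixed scaling. A *conventional scheme* runs (1) but applies a $B_l$-bit format to each entry of $h_l$ and a $C_l$-bit format to each entry of $g_l$. It outputs a fixed multiple of the computed $\delta$. We write $\mathrm{acc}_{\rm conv}(B,C)$ for the supremum of the limiting accuracies of these schemes. This is LSA's gradient computation, with each layer treated as one operator and the weights kept exact.

### 3.2 The Tradeoff over All Schemes

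A *scheme* with *rates* $b_l,c_l>0$ computes messages and an output as follows:

- The forward message $M_l$ is any function of $(M_{l-1},W_l)$ with at most $2^{b_ln_l}$ values. Here $M_0$ is empty.
- The backward message $N_l$ is any function of $(M_l,W_{l+1},N_{l+1})$ with at most $2^{c_ln_l}$ values. For $l=L$, it is a function of $(M_L,a)$.
- The output $\hat\delta$ is any function of $(W_1,N_1)$.

Computation inside a layer is unrestricted. Shared randomness does not help, since it can be fixed by averaging.

**Problem 3.1.** Find $\mathrm{acc}(b,c)$, the limit as $n\to\infty$ of the best accuracy of a scheme with rates $(b,c)$.

In a conventional scheme, at most $(\frac12+o(1))n_l$ units of layer $l$ are active, with probability tending to one. It suffices to send the computed mask forward, and to send only the active entries in either direction. Hence
$$\mathrm{acc}_{\rm conv}(B,C)\le \mathrm{acc}(B/2+2,\;C/2+1).\tag{2}$$

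### 3.3 Exact Solution of the Problem

Let $Y,Z$ be independent standard Gaussians. For $\psi\in\{\phi,\chi\}$ and $q\in[0,1]$, define
$$\psi_q(y)=\mathbb E\,\psi\big(\sqrt q\,y+\sqrt{1-q}\,Z\big).$$

A *design* chooses, for each $l$, a finite-valued variable $U_l$ jointly distributed with $Y$ and a function $s_l\ge0$, subject to
$$I(Y;U_l)\le b_l,\qquad \mathbb E\,s_l(U_l)\le c_l.$$
Starting from $q_0=1$, it determines
$$q_l=\mathbb E\Big[\mathbb E[\phi_{q_{l-1}}(Y)\mid U_l]^2\Big],\qquad \lambda_l=\mathbb E\Big[\chi_{q_{l-1}}(Y)^2\big(1-4^{-s_l(U_l)}\big)\Big].\tag{3}$$
Its *value* is $\lambda_1\cdots\lambda_L$. Let $V(b,c)$ be the supremum of the values of all designs.

**Theorem 3.2.** *For every depth, all width ratios and all positive rates, the limit in Problem 3.1 exists and $\mathrm{acc}(b,c)=V(b,c)$.*

*Proof sketch.* To attain a design, each layer encodes its estimated pre-activations by a string that looks like samples of $U_l$. The next layer spends $s_l(u)$ backward bits on each coordinate labelled $u$.

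For the converse, we show that a backward message of $O(n)$ bits distinguishes only boundedly many classes of forward tensors. We reveal the class, and then reveal a little more, until the remaining uncertainty about $h_l$ is small in every direction. Each layer then retains at most a computable fraction of the gradient. Finally, a uniformly random coordinate turns a typical sequence of messages into a design with these fractions. See Appendix A. ∎

Intuitively, $q_l$ is the fraction of $h_l$ that the forward message reveals, and $\lambda_l$ is the fraction of the gradient that survives layer $l$. The variable $U_l$ appears in both, which couples the two passes. The widths do not appear at all.

## 4 The Cost of a Precision Assignment

We now estimate $V$ (§4.1) and use the estimate to choose assignments (§4.2).

### 4.1 A Closed Form for the Error

Define
$$\mathcal E(b,c)=\sum_{l=1}^{L-1}\Big(\sum_{j\le l}16^{-b_j}\Big)^{1/2}+\sum_{l=1}^L16^{-c_l}.$$

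**Theorem 4.1.** *There is a universal constant $K$ such that the following hold whenever all rates and bitwidths are at least 1.*

1. *We have*
$$\min\{\tfrac12,\ \mathcal E(b,c)/K\}\le1-\mathrm{acc}(b,c)\le K\,\mathcal E(b,c).$$
2. *The same bounds hold for $1-\mathrm{acc}_{\rm conv}(B,C)$ with $\mathcal E(B/2,C/2)$. Scaled floating-point formats attain the upper bound up to a further factor $O(B_{\max}^2)$, where $B_{\max}$ is the largest bitwidth used.*
3. *We have $\mathrm{acc}(b,c)\le\prod_l(1-2^{-4c_l})$. If $k$ of the rates $b_1,\dots,b_{L-1}$ are at most $b_*$, then*
$$\mathrm{acc}(b,c)\le2\exp\big(-k\,2^{-4b_*/3}/18\big).$$

*Proof sketch.* Each forward message adds $\Omega(16^{-b_l})$ to the squared forward error. An error $1-q$ makes a fraction $\Theta(\sqrt{1-q})$ of the next mask uncertain, which gives the square roots in $\mathcal E$. Conventional schemes give the matching upper bounds on the error. See Appendix B. ∎

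**Corollary 4.2.** *Let $L\ge2$ and $0<\varepsilon<\frac12$, and let all rates be at least 1. Let $\bar b$ be the mean of $b_1,\dots,b_{L-1}$ and $\bar c$ the mean of $c_1,\dots,c_L$. Accuracy $1-\varepsilon$ requires*
$$\bar b\ge\tfrac34\log L+\tfrac12\log\tfrac1\varepsilon-O(1),\qquad \bar c\ge\tfrac14\log L+\tfrac14\log\tfrac1\varepsilon-O(1).$$
*Uniform rates larger by $O(1)$ suffice. For conventional schemes, the necessary and sufficient bitwidths are twice these rates, up to $O(1)$.*

*Proof.* By the Cauchy–Schwarz and AM–GM inequalities, the first sum in $\mathcal E$ is at least
$$L^{-1/2}\sum_{j<L}(L-j)4^{-b_j}=\Omega(L^{3/2}4^{-\bar b}).$$
The second sum is at least $L\,16^{-\bar c}$. Both estimates are tight up to constants for uniform rates. Apply Theorem 4.1. ∎

In particular, at equal widths $n$ and fixed $\varepsilon$, the least total number of bits is $nL(\log L+O(1))$.

### 4.2 Choosing an Assignment

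As in LSA, fix a low and a high bitwidth and assign one of them to each of the $2L$ tensors. The *low-precision ratio* is the fraction of all their entries that get the low bitwidth. We seek the least error $1-\mathrm{acc}_{\rm conv}$ at ratio at least $r$.

The $l$-th terms of $\mathcal E(B/2,C/2)$ depend only on $l$, the bitwidth of $g_l$, and the number $j$ of low tensors among $h_1,\dots,h_l$. So dynamic programming over the states $(l,j,\text{low entries so far})$ minimizes $\mathcal E$ at ratio at least $r$. It takes $O(L^2\sum_ln_l)$ arithmetic operations. By Theorem 4.1(2), the resulting error is within a universal constant factor of the optimum.

## 5 Comparison with Size-Ordered Demotion

In our setting, LSA's demotion algorithm forms the groups $\{h_l,g_l\}$. It demotes them in decreasing order of width until the ratio reaches $r$.

Their rationale is correct for backward tensors. In (3), let $U_l$ be a fine quantization of $Y$ that includes its sign, and let $s_l=2c_l\mathbf 1\{Y>0\}$. Together with Theorem 4.1(3), this shows that $\mathrm{acc}(b,c)\to\prod_l(1-16^{-c_l})$ as the forward rates grow. Each backward tensor then loses a fraction that is independent of its size and position. Forward tensors behave differently, and this affects both steps of the algorithm.

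**Grouping.** The first result locates the largest usable ratio.

**Corollary 5.1.** *Take equal widths, and fix $r\in(0,1]$ and $\gamma\in(0,2)\setminus\{\frac12,\frac32\}$. Let the low and high bitwidths be $\lceil\gamma\log L\rceil$ and $\lceil2\log L\rceil$. Define*
$$r^*=\begin{cases}0&\text{if }\gamma<1/2,\\ 1/2&\text{if }1/2<\gamma<3/2,\\ 1&\text{if }\gamma>3/2.\end{cases}$$
*As $L\to\infty$, the best $\mathrm{acc}_{\rm conv}$ at ratio at least $r$ tends to $1$ if $r\le r^*$, and to $0$ if $r>r^*$. The limit $1$ is attained with scaled floating-point formats. For $\gamma<3/2$, the accuracy of size-ordered demotion tends to $0$ for every such $r$.*

*Proof.* If $\gamma>1/2$, demote all backward tensors. If $\gamma>3/2$, demote the forward tensors too. In both cases $\mathcal E(B/2,C/2)=L^{-\Omega(1)}$, and Theorem 4.1(2) applies.

By (2) and Theorem 4.1(3), having $\Omega(L)$ low forward tensors bounds the accuracy by $2\exp(-\Omega(L^{1-2\gamma/3}))$. Having $\Omega(L)$ low backward tensors bounds it by $\exp(-\Omega(L^{1-2\gamma}))$. Every positive ratio forces one of these two cases. A ratio above $1/2$ forces the first, and so does any positive ratio under grouping. ∎

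**Ordering.** The order matters even if the grouping is kept.

**Corollary 5.2.** *For every $L\ge3$, there are widths and bitwidths such that, at $r=1/3$, size-ordered demotion has error $\Omega(1)$ while another grouped assignment has error $O(1/L)$.*

*Proof.* Let $\alpha_1=3L$, $\alpha_{L-1}=2L$, and $\alpha_l=1$ otherwise. Use the bitwidths $\lceil\log L\rceil$ and $3\lceil\log L\rceil$. Size order demotes group 1, so $\mathcal E(B/2,C/2)\ge(L-1)/(2L)$. Demoting only group $L-1$ also reaches ratio $1/3$, and gives $\mathcal E(B/2,C/2)=O(1/L)$. Apply Theorem 4.1(2). ∎

## 6 Limitations and Future Work

We treat one input and one gradient of a plain ReLU network at initialization, and we do not count the weights' bits. Training may tolerate inaccurate gradients, so our results do not contradict LSA's experiments. We give no rate of convergence in the width. The explicit constant in Theorem 4.1(3) is too weak to predict when 8-bit training fails.

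The rates limit what layers pass to each other. Methods that run an exact forward pass and compress only a stored copy (Chakrabarti and Moseley, 2019) fall outside this model. Natural next steps are residual connections, normalization layers and trained weights.

## A Problem: Deferred Proof

**Theorem 3.2.** $\mathrm{acc}(b,c)=V(b,c)$.

The theorem follows from two claims:

- Claim 1: Schemes approach the value of every design.
- Claim 2: Every sequence of schemes has accuracy at most $V(b,c)+o(1)$.

In this appendix, constants may depend on $L$, $\alpha$, $b$ and $c$. We write $o_P(1)$ for convergence to zero in probability, and enlarge the probability space when needed.

### A.1 Preliminaries

**Normalization.** Positive rescaling of $h_l$ changes no mask, so we redefine $h_l=\phi(z_l)/\|\phi(z_l)\|$. If $\phi(z_l)=0$, which has probability $2^{-n_l}$, we take the all-ones vector. The operator norms of $W_l/\sqrt n$ have bounded moments of every order, and hence so do the $\|g_l\|$. The redefinition therefore changes accuracies by $o(1)$. Now $z_l$ is exactly standard Gaussian, and $\mathbb E\|h_l-\phi(z_l)\|\to0$.

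**Isotropy.** For a standard Gaussian vector $w$ and $h\neq0$, symmetry gives $\mathbb E[\chi(w^\top h)^2(w^\top v)^2]=|v|^2$. Since $v^\top g_{l-1}=(D_lW_lv/\sqrt{n_l})^\top g_l$, downward induction gives
$$\mathbb E[g_lg_l^\top\mid W_{\le l}]=I.\tag{4}$$

**Gaussian rate bound.** Let $G$ have independent standard Gaussian entries, and let $N$ take at most $2^t$ values. Put $s_i=I(G_i;N)$. Superadditivity of information for independent variables and the Gaussian rate-distortion bound give
$$\sum_is_i\le t,\qquad \mathbb E\big[\mathbb E[G_i\mid N]^2\big]\le1-4^{-s_i}\le2s_i.\tag{5}$$

**Kernels.** Let $J_\psi(t)=\mathbb E\,\psi(Z_1)\psi(Z_2)$ for standard Gaussians with correlation $t$. By Cho and Saul (2009),
$$J_\chi(t)=\kappa(t):=1-\frac{\arccos t}{\pi},\qquad J_\phi'=\kappa,\qquad J_\phi(1)=1.$$
Both kernels are $\frac12$-Hölder on $[-1,1]$. Also $\mathbb E\,\psi_q(Y)\psi_{q'}(Y)=J_\psi(\sqrt{qq'})$, so $q\mapsto\psi_q$ is uniformly continuous into $L^2$.

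**Stability of designs.** It follows that the right sides of (3) are continuous in $q_{l-1}$, uniformly over $U_l$ and $s_l$. So if some numbers satisfy (3) up to small errors, the product of their $\lambda_l$ is close to the design's value, uniformly over designs.

We may also *erase* $U_l$ with an independent probability $p$, setting $s_l=0$ on erasure. This multiplies $I(Y;U_l)$ and $\mathbb Es_l$ by $1-p$, and changes the right sides of (3) by at most $p$.

**One backward step.** Call a tuple $v^1,\dots,v^k\in\mathbb R^{n_l}$ *white with covariance $\Gamma$* if it is within $o_P(1)$, in norm, of the columns of a matrix that has two properties. The matrix is independent of $W_{\le l}$, and its rows are i.i.d. from a fixed centered law with covariance $\Gamma$. If that law is Gaussian, we say *Gaussian white*.

**Lemma A.1.** *Let $\Pi$ be an orthogonal projector of bounded rank, determined by $W_{<l}$. Let $T^1,\dots,T^k$ be uniformly bounded diagonal matrices determined by $(W_{<l},W_l\Pi)$, with $\operatorname{tr}(T^iT^j)/n_l\to\Sigma_{ij}$ in probability. Let $(v^j)$ be white with covariance $\Gamma$. Suppose it is a function of $(W_{<l},W_l\Pi)$ and of randomness independent of $W_{\le l}$.*

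*Then $\langle T^iv^i,T^jv^j\rangle\to\Sigma_{ij}\Gamma_{ij}$ in probability. Moreover, $(W_l^\top T^jv^j/\sqrt{n_l})_j$ is Gaussian white with covariance $(\Sigma_{ij}\Gamma_{ij})$.*

*Proof.* Let $\Delta$ have columns $T^jv^j$ and Gram matrix $\hat\Gamma=\Delta^\top\Delta/n_l$. Replace the $v^j$ by their i.i.d. approximants and condition on $W_{\le l}$. The law of large numbers gives the first assertion.

The same replacement changes the columns of $\Pi W_l^\top\Delta/\sqrt{n_l}$ by $o_P(1)$. After it, their conditional expected squared Euclidean norms are $O(|W_l\Pi|_F^2/n_l)=O_P(1)$. So these columns are $o_P(1)$ in $\|\cdot\|$.

Let $W'$ be a fresh copy of $W_l$, and put $\tilde W=W_l(I-\Pi)+W'\Pi$. The columns of $\Pi W'^\top\Delta/\sqrt{n_l}$ are also $o_P(1)$, so we may replace $W_l$ by $\tilde W$. This matrix is standard Gaussian and independent of $(W_{<l},\Delta)$. Hence $\tilde W^\top\Delta/\sqrt{n_l}=G\hat\Gamma^{1/2}$, with $G$ standard Gaussian and independent of $W_{<l}$. The convergence of $\hat\Gamma$ finishes the proof. ∎

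### A.2 Proof of Claim 1

Fix a design of positive value. By erasure, we may assume that its rate constraints are strict.

**Forward pass.** We use the covering lemma (El Gamal and Kim, 2011, Lemma 3.3). For a finite-valued pair $(Y,U)$ with $I(Y;U)<b$, it gives sets of at most $2^{bm}$ strings of length $m$ with the following property. With probability tending to one, an i.i.d. string $y$ has a partner in the set whose joint empirical law with $y$ is within $o(1)$ of the law of $(Y,U)$. Applied to slowly refining quantizations, it gives the same conclusion for Gaussian $Y$, in the weak topology. Since $\|y\|^2\to1$, averages of almost everywhere continuous functions of quadratic growth converge too.

Put $\hat h_0=x$ and write $q=q_{l-1}$. Suppose that $M_{l-1}$ determines a unit vector $\hat h_{l-1}$ with $t:=\langle h_{l-1},\hat h_{l-1}\rangle\to\sqrt q$. Layer $l$ computes the standard Gaussian vector $y=W_l\hat h_{l-1}/\sqrt{n_{l-1}}$ and sends its partner $u$. Let $\hat h_l$ be the normalization of the vector with entries $\mathbb E[\phi_q(Y)\mid U_l=u_i]$.

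Given $(W_{<l},y)$, the entries of $z_l$ are independent $N(ty_i,1-t^2)$ variables. Hence
$$\langle\psi(z_l),v\rangle=\langle\psi_q(y),v\rangle+o_P(1)\tag{6}$$
for $\psi\in\{\phi,\chi\}$ and every $v$ of bounded norm determined by $y$. By (3) and (6), $\langle h_l,\hat h_l\rangle\to\sqrt{q_l}$, which continues the induction.

**Backward pass.** Suppose that the sender of $N_l$ holds $\tilde g_l$, and that $(g_l,\tilde g_l)$ is Gaussian white with unit variances and correlation $\rho_l$. Initially $\tilde g_L=a$ and $\rho_L=1$.

The sender splits the coordinates into classes by their label $u_i$. For a class of size $m$ with $s=s_l(u_i)$, it uses $\lfloor2^{sm}\rfloor$ shared uniformly random unit vectors. It sends the index of the one best aligned with $\tilde g_l$ on that class. The indices fit into $c_ln_l$ bits with probability tending to one. On any failure event, a default message is sent.

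A spherical cap with cosine at least $t\in(0,1)$ has measure $(1-t^2)^{m/2+o(m)}$. So the chosen vector has squared cosine tending to $\beta=1-4^{-s}$. By symmetry, its orthogonal component has a uniformly random direction. The receiver scales the vector by $\sqrt\beta$. Up to $o_P(1)$ in norm, the result has entries
$$\hat g_i=\beta_i\,\tilde g_{l,i}+\sqrt{\beta_i(1-\beta_i)}\,G_i,$$
where $G$ is an independent standard Gaussian vector.

Layer $l$ computes $\hat\delta_l=\operatorname{diag}(\chi_q(y))\,\hat g$ and $\tilde g_{l-1}=W_l^\top\hat\delta_l/\sqrt{\lambda_ln_l}$. Apply Lemma A.1 to $(g_l,\tilde g_l,G)$, with $\Pi$ projecting onto the span of $h_{l-1}$ and $\hat h_{l-1}$. The three diagonal matrices have entries $\chi(z_{l,i})$, $\chi_q(y_i)\beta_i$ and $\chi_q(y_i)\sqrt{\beta_i(1-\beta_i)}$. Using (6), we get
$$\|D_lg_l\|^2\to1,\qquad\|\hat\delta_l\|^2\to\lambda_l,\qquad\langle D_lg_l,\hat\delta_l\rangle\to\rho_l\lambda_l.$$
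So $(g_{l-1},\tilde g_{l-1})$ is Gaussian white, with unit variances and $\rho_{l-1}^2=\lambda_l\rho_l^2$. The output $\rho_1\hat\delta_1$ has bounded norm, and its accuracy tends to $\rho_1^2\lambda_1=\prod_l\lambda_l$. ∎

### A.3 Proof of Claim 2

Fix a sequence of schemes and $\eta\in(0,1)$. Let $X_l=(W_{l+1},\dots,W_L,a)$, which is independent of $W_{\le l}$. We can write $g_l=g(h_l,X_l)$ and $N_l=N(M_l,X_l)$.

The proof uses four lemmas. The first two reduce what is known about the forward pass to a finite history. The third bounds the accuracy in terms of that history, and the fourth turns the history into a design.

**Lemma A.2.** *Fix a value $m$ of $M_l$. For a unit vector $h$, let $\mu^h=\mathbb E[g(h,X_l)\mid N(m,X_l)]$. For all large $n$ and all $m$, the unit sphere can be partitioned into at most $k=k(\eta,c_l)$ classes such that $\mathbb E\|\mu^h-\mu^{h'}\|^2\le4\eta^2$ within each class.*

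*Proof.* Put $\theta=\eta/3$ and fix an integer $k>(1+2/\theta)^{2c_l/\theta^2}$. Use the distance $(\mathbb E\|\mu^h-\mu^{h'}\|^2)^{1/2}$. A maximal $\eta$-separated set is an $\eta$-net. So it suffices to exclude, for large $n$, inputs $h^1,\dots,h^k$ at pairwise distances at least $\eta$.

Suppose that such inputs exist for infinitely many $n$. Pass to a subsequence along which their Gram matrix converges. Propagate them through layers $l+1,\dots,L$. By the law of large numbers, the Gram matrices of their activations and masks converge at every layer.

Apply Lemma A.1 downward from $(a,\dots,a)$, with $\Pi$ projecting onto the span of the propagated inputs. It gives a standard Gaussian $n_l\times k$ matrix $G$ and fixed vectors $w_j\in\mathbb R^k$ with $|w_j|=1$, such that $\|g(h^j,X_l)-Gw_j\|\to0$ in probability. By the moment bounds, this also holds in $L^2$.

Let $\bar G=\mathbb E[G\mid N(m,X_l)]$ and $A=\mathbb E[\bar G^\top\bar G]/n_l$. The squared distance between $h^i$ and $h^j$ is
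$$(w_i-w_j)^\top A(w_i-w_j)+o(1).$$
We have $0\preceq A\preceq I$, and $\operatorname{tr}A\le2c_l$ by (5). So at most $2c_l/\theta^2$ eigenvalues exceed $\theta^2$. By a volume argument, two of the $w_j$ have projections onto the corresponding eigenspace within $\theta$ of each other. The squared distance for that pair is at most $\theta^2+4\theta^2+o(1)<\eta^2$, a contradiction. ∎

**Histories.** We construct functions $S_l$ of $W_{\le l}$, and put $H_l=(M_1,S_1,\dots,M_l,S_l)$, with $H_0$ empty. Define
$$m_l=\mathbb E[h_l\mid H_l],\qquad\bar q_l=\|m_l\|^2,\qquad\sigma_l^2=\max_{\|v\|=1}\operatorname{Var}(\langle h_l,v\rangle\mid H_l).$$

Initially $S_l$ is the class of $h_l$ from Lemma A.2. Given a tolerance $\epsilon_l>0$, repeat the following step while $\mathbb E\sigma_l^2>\epsilon_l$. For each current value of $H_l$, choose a maximizing $v$. Append to $S_l$ the cell that contains $\langle h_l,v\rangle$ in a grid of mesh $\sqrt{\epsilon_l}$.

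Each step raises $\mathbb E\bar q_l$ by at least $\mathbb E\sigma_l^2-\epsilon_l/4$. Since $\bar q_l\le1$, there are at most $2/\epsilon_l$ steps. At the end, $\mathbb E\sigma_l^2\le\epsilon_l$, and $S_l$ has at most $K_l$ values, where $K_l$ depends only on $\eta$, $c_l$ and $\epsilon_l$.

We fix the tolerances in advance, from last to first. We take $\epsilon_L=1$, and then take $\epsilon_{l-1}$ sufficiently small in terms of $K_l$ and $\eta$.

The vector $m_{l-1}$ is nonzero, because $m_0=x$ and the later activations are nonnegative. Put
$$y_l=\frac{W_lm_{l-1}}{\|m_{l-1}\|\sqrt{n_{l-1}}}.$$
Given $H_{l-1}$, this vector is standard Gaussian.

**Lemma A.3.** *For $\psi\in\{\phi,\chi\}$,*
$$\mathbb E\,\big\|\,\mathbb E[\psi(z_l)\mid H_l,W_l]-\psi_{\bar q_{l-1}}(y_l)\big\|\le\eta+o(1).$$

*Proof.* Write $m,q,\sigma$ for $m_{l-1},\bar q_{l-1},\sigma_{l-1}$, and let $\xi=\psi(z_l)-\psi_q(y_l)$. Take two copies of $W_{<l}$ that are independent given $H_{l-1}$, and use the same $W_l$ for both. They produce copies $h,h'$ of $h_{l-1}$ and copies $\xi,\xi'$.

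Given $(H_{l-1},h,h')$, the quantity $\langle\xi,\xi'\rangle$ is an average of $n_l$ i.i.d. terms of bounded variance. Its mean is
$$J_\psi(\langle h,h'\rangle)-J_\psi(\langle h,m\rangle)-J_\psi(\langle h',m\rangle)+J_\psi(q).$$
We have $\langle h,h'\rangle-q=\langle h-m,h'\rangle+\langle m,h'-m\rangle$. So, given $H_{l-1}$, each argument above is within $2\sigma$ of $q$ in $L^2$. By Hölder continuity,
$$\mathbb E|\langle\xi,\xi'\rangle|\le O(\epsilon_{l-1}^{1/4})+o(1).$$
For $l=1$ we have $\sigma_0=0$ and may take $\epsilon_0=0$.

For each value $j$ of $S_l$,
$$\big\|\mathbb E[\xi\,\mathbf 1\{S_l=j\}\mid H_{l-1},W_l]\big\|^2\le\mathbb E\big[\,|\langle\xi,\xi'\rangle|\;\big|\;H_{l-1},W_l\big].$$
Conditioning on $(H_l,W_l)$ is the same as conditioning on $(H_{l-1},W_l,S_l)$. Taking square roots and summing over $j$ gives
$$\mathbb E\|\mathbb E[\xi\mid H_l,W_l]\|\le K_l\,O(\epsilon_{l-1}^{1/8})+o(1).$$
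This is at most $\eta+o(1)$ by the choice of $\epsilon_{l-1}$. ∎

Now let $\bar D_l=\mathbb E[D_l\mid H_l,W_l]$ and $Q_l=\mathbb E[\bar D_l^2\mid H_l]^{1/2}$. Define
$$\Lambda_l=\max\Big\{\frac1{n_l}\sum_i(Q_l)_{ii}^2(1-4^{-s_i})\;:\;s_i\ge0,\ \sum_is_i\le c_ln_l\Big\}.\tag{7}$$
This is a function of $H_l$ with values in $[0,2]$.

**Lemma A.4.** *The accuracy is at most $\mathbb E\prod_l\Lambda_l+O(\eta)+o(1)$.*

*Proof.* Define
$$\tilde\mu_l=\mathbb E[g_l\mid W_{\le l},N_l],\qquad\mu_l=\mathbb E[g_l\mid H_l,N_l],\qquad\omega_l=\bar D_l\mu_l,\qquad e_l=\mathbb E[\|\omega_l\|^2\mid H_l].$$
Given $H_l$, the message $N_l$ is independent of $W_{\le l}$. We have $\tilde\mu_l=\mu^{h_l}$, and $\mu_l$ is an average of $\mu^h$ over the class of $h_l$. Lemma A.2 and (4) give
$$\mathbb E[\|\tilde\mu_l-\mu_l\|^2\mid W_{\le l}]\le4\eta^2,\qquad\mathbb E[\mu_l\mu_l^\top\mid H_l]\preceq I.\tag{8}$$

The best output is $\mathbb E[\delta\mid W_1,N_1]=D_1\tilde\mu_1$, and $\bar D_1=D_1$. So the accuracy is at most $\mathbb Ee_1+O(\eta)$. With $e_{L+1}=1$, it suffices to prove and iterate
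$$e_l\le\Lambda_l\,\mathbb E[e_{l+1}\mid H_l]+\zeta_l,\qquad\text{where }\ \mathbb E|\zeta_l|\le O(\eta)+o(1).\tag{9}$$

*Step 1: the loss in the message $N_l$.* Let $\nu=\mathbb E[g_l\mid H_{l+1},W_{l+1},N_{l+1}]$ if $l<L$, and $\nu=a$ if $l=L$. For $l<L$, these conditioning variables determine $(H_l,N_l)$. So in both cases $\mu_l=\mathbb E[\nu\mid H_l,N_l]$. Since $\bar D_l$ and $\mu_l$ are independent given $H_l$,
$$e_l=\mathbb E[\|Q_l\mu_l\|^2\mid H_l]=\mathbb E[\langle Q_l\mu_l,Q_l\nu\rangle\mid H_l].$$

Given $H_l$, the vector $Q_l\mu_l$ takes at most $2^{c_ln_l}$ values. Let $\mathcal C$ consist of the normalizations of its nonzero values and their negatives. Put
$$p(v)=\max_{u\in\mathcal C}\langle Q_lv,u\rangle,$$
with $p=0$ if $\mathcal C$ is empty. This is a seminorm determined by $H_l$, and $p(v)\le\sqrt2\|v\|$. By Cauchy–Schwarz,
$$e_l\le\mathbb E[p(\nu)^2\mid H_l].\tag{10}$$

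Fix a value of $H_l$. Let $G$ be standard Gaussian, and let $u^*$ be the maximizer in $p(G)$. Then $(\mathbb Ep(G))^2\le\mathbb E\|Q_l\,\mathbb E[G\mid u^*]\|^2$. By (5) and the concavity of (7) in its budget, this is at most $(1+1/(c_ln_l))\Lambda_l$. The Gaussian Poincaré inequality gives $\operatorname{Var}p(G)\le2/n_l$. Hence, uniformly in $H_l$,
$$\mathbb E\,p(G)^2\le\Lambda_l+o(1).\tag{11}$$
Since $a$ is independent of $H_L$, this proves (9) for $l=L$.

*Step 2: the form of $\nu$.* For $l<L$, the tower property gives
$$\nu=W_{l+1}^\top\,\mathbb E[D_{l+1}\tilde\mu_{l+1}\mid H_{l+1},W_{l+1},N_{l+1}]/\sqrt{n_{l+1}}.$$
By (8) and the operator norm bound, replacing $\tilde\mu_{l+1}$ by $\mu_{l+1}$ changes this by $O(\eta)$ in $L^2$. The vector $\mu_{l+1}$ is determined by the conditioning variables. Also, $N_{l+1}$ is independent of $D_{l+1}$ given $(H_{l+1},W_{l+1})$. So $\nu$ is within $O(\eta)$ of $W_{l+1}^\top\omega_{l+1}/\sqrt{n_{l+1}}$ in $L^2$.

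*Step 3: removing the dependence between $W_{l+1}$ and $\omega_{l+1}$.* Round the entries of $\bar D_{l+1}$ down to multiples of $1/n$, at a cost of $o(1)$. Let $\tau$ consist of this matrix and $H_{l+1}$. It is a function of $W_{\le l+1}$ with $2^{O(n\log n)}$ values.

Each fixed value of $\tau$ determines $p$, and makes $\omega_{l+1}$ a function $\omega^\tau$ of $X_{l+1}$ alone. By (8), $\mathbb E[\omega^\tau\omega^{\tau\top}]\preceq2I$. Define
$$F_\tau(W)=\Big(\mathbb E_{X_{l+1}}\,p\big(W^\top\omega^\tau/\sqrt{n_{l+1}}\big)^2\Big)^{1/2}.$$
This is a seminorm in $W$, bounded by $2|W|_F/\sqrt{n_ln_{l+1}}$. Gaussian concentration therefore gives
$$\Pr\big(|F_\tau(W_{l+1})-\mathbb EF_\tau|>t\big)\le2e^{-t^2n_ln_{l+1}/8}.$$
By a union bound, $\mathbb E\max_\tau(F_\tau(W_{l+1})-\mathbb EF_\tau)^2=O(\log n/n)$.

For fixed $\omega$, the vector $W_{l+1}^\top\omega/\sqrt{n_{l+1}}$ has the law of $\|\omega\|G$. So (11) gives, for each fixed $\tau$,
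$$(\mathbb EF_\tau)^2\le(\Lambda_l+o(1))\,\mathbb E\|\omega^\tau\|^2.$$
Now evaluate at the realized $\tau$. Since $X_{l+1}$ is independent of $W_{\le l+1}$, we obtain, up to $o(1)$ in $L^1$,
$$\mathbb E\big[p(W_{l+1}^\top\omega_{l+1}/\sqrt{n_{l+1}})^2\,\big|\,W_{\le l+1}\big]\le\Lambda_l\,\mathbb E\big[\|\omega_{l+1}\|^2\,\big|\,W_{\le l+1}\big].$$
Take expectations given $H_l$, and use Step 2 and (10). This proves (9). ∎

**Lemma A.5.** *With probability $1-O(\sqrt\eta)-o(1)$ over $H_L$, there is a design for which the numbers $\bar q_l$ and $\Lambda_l$ satisfy (3) up to errors $O(\sqrt\eta)+o(1)$.*

*Proof.* Fix $l$ and a value of $H_l$. Let $P_i$ be the conditional law of the $i$-th entry of $y_l$. Let $U$ be uniform on $\{1,\dots,n_l\}$, let $Y'$ have law $P_U$ given $U$, and let $s$ be a maximizer in (7).

By Lemma A.3 and Markov's inequality, with probability $1-O(\sqrt\eta)-o(1)$,
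$$\begin{aligned}\bar q_l&=\mathbb E\big[\mathbb E[\phi_{\bar q_{l-1}}(Y')\mid U]^2\big]+O(\sqrt\eta),\\ \Lambda_l&=\mathbb E\big[\chi_{\bar q_{l-1}}(Y')^2(1-4^{-s_U})\big]+O(\sqrt\eta).\end{aligned}\tag{12}$$
Also $\mathbb Es_U\le c_l$. It remains to bound the information and to make $Y'$ Gaussian.

Given $H_{l-1}$, the pair $(M_l,S_l)$ has at most $K_l2^{b_ln_l}$ values. With probability $1-o(1)$, its realized value has conditional probability at least $2^{-b_ln_l-\sqrt n}$. In that case, the law of $y_l$ given $H_l$ has relative entropy at most $b_ln_l+\sqrt n$ from the standard Gaussian. Hence
$$I(Y';U)\le\frac1{n_l}\sum_i\mathrm{KL}\big(P_i\,\|\,N(0,1)\big)\le b_l+o(1).$$

The law of $Y'$ is the conditional mean of the empirical law of $y_l$. That empirical law tends to $N(0,1)$ in expected squared 2-Wasserstein distance. By convexity, so does the law of $Y'$. The latter has no atoms. So, with probability $1-o(1)$, a monotone function $Y$ of $Y'$ is exactly standard Gaussian and satisfies $\mathbb E(Y-Y')^2=o(1)$. Data processing gives $I(Y;U)\le I(Y';U)$.

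Replacing $Y'$ by $Y$ changes (12) by $o(1)$, uniformly in $\bar q_{l-1}$. For the first equation, this holds because $\phi_q$ is $\sqrt2$-Lipschitz. For the second, it holds because $\chi_q^2$ is monotone with values in $[0,2]$ and $Y$ has bounded density. Finally, erasure with probability $o(1)$ makes the information at most $b_l$. A union bound over $l$ completes the proof. ∎

By Lemma A.5 and the stability of designs, $\prod_l\Lambda_l\le V(b,c)+f(\eta)+o(1)$ on the event of that lemma, where $f(\eta)\to0$ as $\eta\to0$. Off the event, the product is at most $2^L$. Apply Lemma A.4, let $n\to\infty$, and then let $\eta\to0$. This proves Claim 2 and the theorem. ∎

## B The Cost of an Assignment: Deferred Proof

We prove Theorem 4.1. For $q\in[0,1]$, we use the elementary bounds
$$\frac{\sqrt2}{\pi}\sqrt{1-q}\le1-\kappa(q)\le\frac12\sqrt{1-q}.\tag{13}$$

### B.1 Lower Bounds on the Error

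By Theorem 3.2, it suffices to bound the value $P$ of an arbitrary design. Write $\epsilon_l=1-q_l$, $\kappa_l=\kappa(q_{l-1})$ and $d_l=16^{-b_l}/137$.

**Lemma B.1.** *We have $\lambda_l\le\min\{\kappa_l,\,1-16^{-c_l}\}$ and $\epsilon_l\ge\kappa_l\epsilon_{l-1}+d_l$.*

*Proof.* Put $q=q_{l-1}$. We have $\lambda_l\le\mathbb E\chi_q(Y)^2=\kappa_l\le1$. Apply Jensen's inequality to the subprobability measure with density $\chi_q^2$. Since $\chi_q^2\le2$, it gives
$$\lambda_l\le1-4^{-\mathbb E[\chi_q^2s_l]}\le1-16^{-c_l}.$$

For the second assertion, note that $q\ge(\mathbb E\phi(Y))^2=1/\pi$. On $y>0$, the slope of $\phi_q$ is $\sqrt q\,\chi_q(y)\ge1/\sqrt{2\pi}$. So, given $Y>0$, the variable $\phi_q(Y)$ has density at most 2 and differential entropy at least $-1$. Also $I(Y;U_l\mid Y>0)\le2b_l$, by the chain rule. The Gaussian maximum-entropy bound now gives
$$J_\phi(q)-q_l=\mathbb E\big(\phi_q(Y)-\mathbb E[\phi_q(Y)\mid U_l]\big)^2\ge\frac12\cdot\frac{4^{-1-2b_l}}{2\pi e}\ge d_l.$$
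Finally, $1-J_\phi(q)\ge\kappa(q)(1-q)$, because $J_\phi'=\kappa$ is increasing. ∎

Let $T=\sum_{l<L}\sqrt{\epsilon_l}$. The lemma and (13) give
$$P\le\prod_l\kappa_l\le e^{-\sqrt2\,T/\pi},\qquad P\le\prod_l(1-16^{-c_l}).\tag{14}$$

**Parts 1 and 2.** Suppose that $P\ge\frac12$. Then $\prod_l\kappa_l\ge\frac12$, so the recursion gives $\epsilon_l\ge\frac12\sum_{j\le l}d_j$. By (14),
$$2(1-P)\ge\ln(1/P)=\Omega(\mathcal E(b,c)).$$
This proves the lower bound in part 1. The one in part 2 follows from (2).

**Part 3.** The first assertion is in (14). For the second, put $d=16^{-b_*}/137$ and $t_l=\min\{\epsilon_l,d^{2/3}\}$. The map $t\mapsto t-\frac12t^{3/2}$ is increasing on $[0,1]$. So Lemma B.1 and (13) give
$$t_l\ge t_{l-1}-\tfrac12t_{l-1}^{3/2}.$$
We may add $d$ to the right side whenever $b_l\le b_*$ and $\epsilon_l<d^{2/3}$.

Let $k'$ of the $k$ given indices be of this kind. Summing over $l<L$ gives $d^{2/3}\ge k'd-\frac12d^{2/3}T$, that is, $k'd^{1/3}\le1+T/2$. Each of the other $k-k'$ indices contributes at least $d^{1/3}$ to $T$. Hence $kd^{1/3}\le1+\frac32T$. By (14),
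$$P\le\exp\Big(-\frac{2\sqrt2}{3\pi}\big(kd^{1/3}-1\big)\Big)\le2\exp\big(-k\,2^{-4b_*/3}/18\big).$$

### B.2 Upper Bounds on the Error

Say that a format $R$ has *error* $u$ if $\mathbb E(R(Z)-Z)^2\le u^2$.

**Lemma B.2.** *Take forward formats $R_l$ with errors $u_l$ and backward formats $R'_l$ with errors $u'_l$. With suitable fixed scales, the conventional scheme has limiting error at most*
$$\sum_{l<L}\Big(\sum_{j\le l}u_j^2\Big)^{1/2}+\sum_{l\le L}u_l'^2.$$

*Proof.* We may assume that the displayed quantity is below 1, since the output can be zero. Choose the scales so that the inputs of $R_l$ have limiting law $Y_+=\max\{Y,0\}$, and those of $R_l'$ are standard Gaussian in the limit. Since $R_l$ is odd, the $L^2$ cosine between $R_l(Y_+)$ and $\phi(Y)$ is at least $\sqrt{1-u_l^2}$. Likewise, the cosine between $R'_l(Y)$ and $Y$ is at least $\sqrt{1-u_l'^2}$.

Let $\rho_l$ be the limiting cosine between the true and computed $h_l$, with $\rho_0=1$. By the law of large numbers,
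$$\rho_l=\frac{\mathbb E[\phi(Y^*)R_l(Y_+)]}{\sqrt{\mathbb ER_l(Y_+)^2}},$$
where $Y^*,Y$ are standard Gaussians with correlation $\rho_{l-1}$. Jensen's inequality gives $\mathbb E[\phi(Y^*)\mid Y]\ge\rho_{l-1}\phi(Y)$, and $R_l(Y_+)\ge0$. So $\rho_l\ge\rho_{l-1}\sqrt{1-u_l^2}$, and therefore $1-\rho_l^2\le\sum_{j\le l}u_j^2$.

In the backward pass, suppose that the true $g_l$ and its computed version before rounding are Gaussian white. This holds for $l=L$. The map $R'_l$ is odd and bounded, with finitely many jumps. So the pair is still white after rounding. By Gaussian regression, its correlation is multiplied by at least $\sqrt{1-u_l'^2}$.

Apply Lemma A.1 with the true and computed masks, and with $\Pi$ projecting onto the span of the true and computed $h_{l-1}$. The next pair is Gaussian white, and the correlation is multiplied by $\kappa(\rho_{l-1})$.

With the best output scale, the limiting accuracy is thus at least $\prod_l\kappa(\rho_{l-1})^2(1-u_l'^2)$. By (13), $1-\kappa(\rho)^2\le\sqrt{1-\rho^2}$, which proves the lemma. ∎

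It remains to choose the formats. For $B\ge3$ and $0\le j\le B-3$, place $2^{B-3-j}$ equally spaced levels in $[j,j+1)$, starting at $j$. Add their negatives and round toward zero. This $B$-bit format has squared error at most
$$\sum_{j\ge0}4^{j+3-B}\Pr(|Z|\ge j)+\mathbb E[Z^2;\,|Z|\ge B-2]=O(4^{-B}).$$
A $B$-bit floating-point format with $\lceil\log B\rceil+2$ exponent bits has error $O(B\,2^{-B})$. Bitwidths below a fixed constant make the claimed upper bounds trivial, except for $B_L$, which is never used. Lemma B.2 now gives the upper bounds in part 2.

For part 1, we may assume that $\mathcal E(b,c)$ is below a small universal constant. Take $B_l=\lfloor2b_l\rfloor-4$ for $l<L$, and $C_l=\lfloor2c_l\rfloor-2$ for all $l$. Simulate the conventional scheme as in (2). The last forward message needs only the mask, which fits because $b_L\ge1$. The resulting error is $O(\mathcal E(b,c))$. This completes the proof of Theorem 4.1. ∎
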